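# How Much Screening Error Can Backward Pruning Repair? Sharp Limits for DAG-CLIP on a Latent Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screen-then-prune algorithms for learning a directed acyclic graph (DAG) rely on backward pruning to repair an inexact solution of a nonconvex screening problem. For a fixed number $m$ of latent variables, Zhang, Chen and Moustaki (2026) showed that their algorithm DAG-CLIP tolerates any optimization error of order $o(n)$. We determine what remains of this guarantee when $m\to\infty$, for a latent Gaussian Markov chain with correlation $\rho$ and three ordinal items per node.

Let $n\lambda$ be the screening penalty per edge and $\tau$ the truncation level. Put $\varepsilon=\max(\tau,\sqrt\lambda)$ and $L=\log(1/\varepsilon)/\log(1/\rho)$. We assume that $\varepsilon$ lies between $\sqrt{\log n/n}$ and $1$, separated from both by more than any power of $m$.

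Once $m$ exceeds $L$ by a constant factor, the largest error that pruning can always repair is $(1+o(1))n\lambda L$. For the BIC penalty and $\tau=n^{-a}$ with $0<a<1/2$, this is of order $\log^2n$. We then consider screening by local ascent from the best fit for a uniformly random ordering. If $m/L$ converges, the probability that the truth remains reachable converges to a convolution of Dickman functions. If $m/L\to\infty$, then with probability tending to one the output has at least $(2-2\log2-o(1))m$ false adjacencies. This occurs even with $n\approx e^{\sqrt m}$ observations, although the global screening optimum is correct.

**Keywords:** Latent variables, causal discovery, backward equivalence search, pairwise likelihood, local optima, Dickman function

## 1 Introduction

### 1.1 Background

Zhang, Chen and Moustaki (2026), henceforth ZCM, learn a DAG among latent variables in two steps. A screening step maximizes a penalized pairwise likelihood over acyclic coefficient matrices. A pruning step then deletes edges, moving through Markov equivalence classes (MECs) under a composite likelihood BIC (CLBIC).

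The theoretical case for the second step concerns numerical accuracy. Their guarantee for screening alone requires the nonconvex problem to be solved to within $o(n\lambda)$, which is $o(\log n)$ for the BIC penalty. With pruning, an error of $o(n)$ suffices. Such a solution yields a DAG that can represent the true latent distribution, and every such DAG can be pruned to the truth (Chickering, 2002).

This argument holds $m$ fixed. In a large graph, a DAG may fit almost perfectly and still be unable to represent the truth. No sequence of deletions can repair it. We ask how close to optimal such DAGs can be, how often they arise, and how much damage they cause.

### 1.2 Contributions

We answer these questions for a Markov chain, in which every edge is strong and every degree is at most two. The results hold under the measurement and tuning conditions in Assumptions 1 and 2.

1. **The accuracy threshold.** For $m\le(1-\delta)L$, the repairable error is $n\rho^{2m}$ up to powers of $m$. For $m\ge(1+\delta)L$ it is $(1+o(1))n\lambda L$, whereas screening alone tolerates $(1+o(1))n\lambda$. On long chains, pruning therefore gains a factor asymptotic to $L=O(\log n)$.

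2. **The probability of recovery.** Suppose that screening ascends locally from the best fit for a random ordering, and that $m/L\to u$. The truth remains reachable with limiting probability $\int_0^1g(ut)g(u(1-t))\,dt$, where $g$ is Dickman's function.

3. **The size of the error.** If $m/L\to\infty$, then for almost every ordering at least $(2-2\log2-o(1))m\approx0.61m$ spurious edges survive pruning, out of fewer than $m$ present after screening. The constant is exact among deletion sequences that keep the deviance within a large fixed power of $m$ times $n\varepsilon^2$.

The negative statements apply to CLBIC pruning as defined by ZCM. The matching recovery statements hold for CLBIC when $L\log m=o(\log n)$, and for a heavier edge penalty without that restriction.

### 1.3 Related Literature

High-dimensional guarantees for score-based DAG learning usually control weak dependence by assumption. Examples are the beta-min condition over all orderings of van de Geer and Bühlmann (2013) and the strong faithfulness condition of Nandy, Hauser and Maathuis (2018). Uhler et al. (2013) showed that strong faithfulness is restrictive even for trees. Zhou and Chang (2021) use a slow-mixing example to show that their strong beta-min condition is hard to relax. Our results concern what an algorithm does when conditions of this kind fail. We know of no earlier sharp accuracy threshold, limiting recovery probability or limiting error count for backward pruning.

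Our basic obstruction is a long version of a small example of Kočka, Bouckaert and Studený (2001), who showed that inclusion between DAG models cannot be decided by local conditions. The relation between orderings and local optima of continuous DAG objectives is studied by Deng et al. (2023). The counting arguments use the independent-label representation of random binary search trees, as in Devroye (1991), and Goncharov's (1944) theorem on the longest cycle of a random permutation.

Section 2 sets out the model and the algorithm, and Section 3 introduces the technical tools. Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Model Framework and Algorithm

### 2.1 Model Framework

A parameter $\theta=(\alpha,B,\Omega)$ consists of item parameters $\alpha$, an acyclic coefficient matrix $B=(\beta_{jk})$ and a positive diagonal matrix $\Omega$. The latent vector is $\eta\sim\mathcal N(0,\Phi)$, where $\Phi=(I-B^\top)^{-1}\Omega(I-B)^{-1}$ is required to have unit diagonal. Write $\Theta$ for the parameter space. We observe $n$ independent response vectors, and $m=m_n\to\infty$.

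**Assumption 1 (Model).**

(a) The true DAG $G^*$ is $1\to2\to\cdots\to m$, and $\Phi^*_{jk}=\rho^{|j-k|}$ for a fixed $\rho\in(0,1)$.

(b) Each $\eta_k$ is measured by three items with a fixed number of ordered categories. Item $j$ records the interval, between successive thresholds, that contains $a_j\eta_k+e_j$. The $e_j$ are standard normal and independent of each other and of $\eta$.

(c) Each item's parameters range over a fixed compact set on which the loading $a_j$ is positive and the thresholds are strictly ordered. Their true values lie in a fixed compact subset of its interior.

Write $\mathcal C^*$ for the MEC of $G^*$ and $|H|$ for the number of edges of a DAG $H$. Following ZCM, call $H$ *compatible* if some $B$ supported on $H$ induces $\Phi^*$. An edge between $j$ and $k$ has *length* $|j-k|$. It is *spurious* if its length is at least two.

### 2.2 Screening and Pruning

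Let $\ell^{\rm pair}(\theta)$ be the sum of the bivariate log-likelihoods over all item pairs. For tuning parameters $\lambda=\lambda_n>0$ and $\tau=\tau_n>0$, the screening objective is

$$\ell^{\rm pen}(\theta)=\ell^{\rm pair}(\theta)-n\lambda\sum_{j\ne k}\min(|\beta_{jk}|/\tau,1).$$

A screening solution $\theta$ has *optimization error* $\Delta(\theta)=\sup_\Theta\ell^{\rm pen}-\ell^{\rm pen}(\theta)$. Its screened DAG $\widehat G(\theta)$ consists of the edges with $|\beta_{jk}|\ge\tau$.

Define the *deviance* $D(\theta)=\sup_\Theta\ell^{\rm pair}-\ell^{\rm pair}(\theta)$, and let $D(H)$ be its infimum over parameters supported on $H$. Up to an additive constant,

$$\operatorname{CLBIC}(H)=2D(H)+\widehat d(H)\log n,\qquad \widehat d(H)=\operatorname{tr}(\widehat J\widehat A^{-1}).$$

Here $\widehat A$ is the average negative Hessian of the pairwise log-likelihood and $\widehat J$ is the average outer product of its individual scores, both at the fit under $H$. As in ZCM, the penalty is taken to be nonnegative. We also consider the score

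$$S(H)=2D(H)+n\varepsilon^2|H|,\qquad \varepsilon=\max(\tau,\sqrt\lambda).$$

A pruning move deletes one edge from any DAG in the current MEC. The search makes the best move until none lowers the score. A DAG is *reachable* if its MEC can be obtained by some sequence of moves, whatever the score.

Each move shrinks the model. Hence $D$ never decreases, and $\mathcal C^*$ is unreachable from an incompatible DAG. We study the two thresholds

$$\Gamma_n=\inf\{\Delta(\theta):\widehat G(\theta)\text{ is incompatible}\},\qquad \Gamma_n^{(0)}=\inf\{\Delta(\theta):\widehat G(\theta)\notin\mathcal C^*\}.$$

The first bounds the error that any pruning rule can tolerate. The second is the error tolerated by screening alone.

## 3 Technical Tools

**The DAG of an ordering.** For an ordering $\pi$ of the nodes, let $\Theta_\pi$ contain the parameters for which $\pi$ is a topological ordering. For $\theta\in\Theta_\pi$, the matrix $B$ holds the coefficients from regressing each node on its predecessors under $\Phi$. Let $B^\pi$ be this matrix at $\Phi^*$ and let $G_\pi$ be its support. Write $G_\pi(r)$ for the subgraph of edges of length at most $r$.

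By the Markov property, a node's regression involves only its nearest predecessor on each side. Suppose these lie at distances $d$ and $d'$, with $d'=\infty$ if the second is absent. The coefficient of the first is

$$\rho^d\,\frac{1-\rho^{2d'}}{1-\rho^{2(d+d')}}\in[(1-\rho^2)\rho^d,\ \rho^d].\tag{1}$$

Thus $x<y$ are adjacent in $G_\pi$ exactly when all nodes between them, the *interior* of $xy$, come later than both. In particular $G_\pi$ contains every true adjacency, and $|G_\pi|\le2m-3$. We use three consequences.

- **(F1)** A DAG $H$ with topological ordering $\sigma$ is compatible if and only if $G_\sigma\subseteq H$.
- **(F2)** Let $xy$ be an edge of $G_\pi$. Every edge meeting its interior stays in $[x,y]$ and points to an interior node, because $x$ and $y$ precede the interior. Each interior node has exactly two parents. Hence the open intervals spanned by two edges are nested or disjoint.
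- **(F3)** An edge $xy$ of length $d\ge2$ splits at its earliest interior node $w$ into two edges $x\to w\leftarrow y$. By induction, every interior node descends from both $x$ and $y$, and $[x,y]$ contains exactly $d-2$ other spurious edges.

**Walls.** An *$r$-wall* is an edge of $G_\pi$ of length greater than $r$ that splits into two edges of length at most $r$. The interval of every edge longer than $r$ contains an $r$-wall. Distinct $r$-walls span disjoint open intervals, and all other edges within a wall have length at most $r$.

A wall is *intact* in a DAG $H$ if its endpoints are nonadjacent in $H$, and the edges of $H$ meeting its interior are exactly those of $G_\pi$, with the same directions.

**Example 1 (Open fan).** For $\pi=(1,m,m-1,\ldots,2)$, the graph $G_\pi$ has the edges $1\to j$ for $2\le j\le m$ and $j+1\to j$ for $2\le j<m$. The coefficient of $1\to m$ is $\rho^{m-1}$. Removing this edge barely changes the fit, but it forces $\eta_1$ and $\eta_m$ to be independent in every reachable DAG.

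**Solutions attached to an ordering.** Let $\Theta^\circ=\{\theta:\Delta(\theta)\le m^2n\lambda\}$. Call $\theta$ a *$\pi$-solution* if

- it lies in a connected component of $\Theta^\circ$ that meets $\Theta_\pi$, and
- $\ell^{\rm pen}(\theta)\ge\sup_{\Theta_\pi}\ell^{\rm pen}$.

By Proposition 5 below, these include the exact optimum for the ordering $\pi$, and therefore every point obtained from it by continuous ascent in $\Theta$. They also include a local maximizer of the unrestricted screening problem.

**Covered edges.** An edge $a\to b$ is *covered* if the parents of $b$ are $a$ and the parents of $a$. We use two published results.

- Markov equivalent DAGs are connected by reversals of covered edges (Chickering, 1995).
- If every d-separation of $H$ holds in $G$, then covered reversals and deletions transform $H$ into $G$ (Chickering, 2002, Theorem 4).

By (1), $\Phi^*$ is faithful to $G^*$. The second result therefore applies to every compatible $H$ with $G=G^*$.

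## 4 Large-sample Theory

Throughout, $M$ denotes a factor $m^C$ whose exponent depends only on the constants in Assumption 1. The exponent may change between occurrences. The first result places no condition on the tuning.

**Proposition 1.** *Under Assumption 1, with probability tending to one,*
$$\Gamma_n\le M(1+n\rho^{2m})+2mn\lambda .$$

The bound is $o(n)$ whenever $m=n^{o(1)}$ and $m\lambda\to0$. The $o(n)$ accuracy condition in Theorem 1 of ZCM is thus insufficient however slowly $m$ diverges. Sharp results need the following condition.

**Assumption 2 (Tuning).** For every fixed $C$, we have $m^C\varepsilon\to0$ and $m^C\log n/(n\varepsilon^2)\to0$.

Define
$$L=\frac{\log(1/\varepsilon)}{\log(1/\rho)},$$
the distance at which the latent correlation falls to $\varepsilon$. Assumption 2 gives $\log m=o(L)$, $L=O(\log n)$ and $m=n^{o(1)}$. It holds for ZCM's choice $\lambda=\log n/(2n)$ with $\tau=n^{-a}$, $0<a<1/2$, and any diverging $m=n^{o(1)}$.

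The next assumption is used only in statements that pruning succeeds.

**Assumption 3 (Pruning score).** Either the search uses $S$, or it uses CLBIC and $L\log m=o(\log n)$.

**Theorem 2 (Accuracy threshold).** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. With probability tending to one:*

1. $\Gamma_n^{(0)}=(1+o(1))n\lambda$.
2. *If $m\le(1-\delta)L$, then $n\rho^{2m}/M\le\Gamma_n\le Mn\rho^{2m}$.*
3. *If $m\ge(1+\delta)L$, then $\Gamma_n=n\lambda\{L+O(\log m)\}$.*
4. *If $m\ge(1+\delta)L$ and Assumption 3 holds, then pruning returns $\mathcal C^*$ from every $\theta$ with $\Delta(\theta)\le(1-\delta)n\lambda L$.*

For $\lambda=\log n/(2n)$ and $\tau=n^{-a}$, part 3 reads
$$\Gamma_n=(1+o(1))\,\frac{a\log^2n}{2\log(1/\rho)}.$$
Logarithmically many latent variables thus reduce the tolerance from $o(n)$ to order $\log^2n$. By part 1 the global optimum is still correct, so the data contain enough information.

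Theorem 2 concerns the worst solution of a given accuracy. We turn to typical ones. Dickman's function $g$ is the continuous function with $g=1$ on $[0,1]$ and $tg'(t)=-g(t-1)$ for $t>1$.

**Theorem 3 (Probability of recovery).** *Suppose Assumptions 1 and 2 hold and $m/L\to u\in[0,\infty)$. Let $\pi$ be a uniform ordering independent of the data, and let $\theta$ be any $\pi$-solution. Then*
$$\mathbb P\{\widehat G(\theta)\text{ is compatible}\}\longrightarrow P(u)=\int_0^1g(ut)\,g(u(1-t))\,dt .$$
*Under Assumption 3, the probability that pruning returns $\mathcal C^*$ also tends to $P(u)$.*

We have $P(u)=1$ for $u\le1$ and $P(u)=3-2\log u-2/u$ for $1\le u\le2$. Moreover $P(u)\to0$ as $u\to\infty$. On longer chains, a positive fraction of the output is wrong. Put $c_*=2-2\log2$.

**Theorem 4 (Surviving spurious edges).** *Suppose Assumptions 1 and 2 hold and $m/L\to\infty$. Fix $\delta\in(0,c_*)$ and a sufficiently large constant $K$. There is a set of exceptional orderings whose proportion tends to zero and is $O(\exp\{-cm/(L\log^2m)\})$ for some $c>0$. With probability tending to one, the following hold for every other ordering $\pi$ and every $\pi$-solution $\theta$.*

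1. *The DAG $\widehat G(\theta)$ has fewer than $m$ spurious edges, and $\mathcal C^*$ is not reachable from it.*
2. *Among reachable DAGs $H$ with $D(H)\le m^Kn\varepsilon^2$, the smallest number of spurious edges lies between $(c_*-\delta)m$ and $(c_*+\delta)m$.*
3. *Pruning by CLBIC or by $S$ returns at least $(c_*-\delta)m$ spurious edges.*

For example, take $n=\lceil e^{\sqrt m}\rceil$, $\lambda=\log n/(2n)$ and $\tau=n^{-1/4}$. By a union bound, even $\exp(m^{0.49})$ independent random orderings all fail with probability tending to one. Yet every one of these screening solutions has optimization error $O(\log^3n)$.

The theorems rest on two propositions, one for each step. For a constant $b>0$, set
$$r=\lfloor L-b\log m\rfloor,\qquad R=\lceil L+b\log m\rceil .$$
The exponents in $M$ never depend on $b$. Also put
$$F(\theta)=\frac{D(\theta)}{n\lambda}+\sum_{j\ne k}\min(|\beta_{jk}|/\tau,1),$$
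so that $\Delta=n\lambda(F-\inf F)$ and $F(\theta)\ge|\widehat G(\theta)|$.

**Proposition 5 (Screening step).** *Suppose Assumptions 1 and 2 hold and $b$ is sufficiently large. With probability tending to one, $\inf F=m-1+o(1)$, and the following hold uniformly in $\pi$.*

1. *Some $\theta^\pi\in\Theta_\pi\cap\Theta^\circ$ has $\widehat G(\theta^\pi)\subseteq G_\pi(R)$ and $F(\theta^\pi)\le|G_\pi(R)|+o(1)$.*
2. *Every $\theta\in\Theta_\pi\cap\Theta^\circ$ has $G_\pi(r)\subseteq\widehat G(\theta)$ and $D(\widehat G(\theta))\le Mn\varepsilon^2$.*
3. *The maximum of $\ell^{\rm pen}$ over $\Theta_\pi$ is attained at a $\pi$-solution, and some $\pi$-solution is a local maximizer over $\Theta$. Every $\pi$-solution satisfies $\Delta(\theta)\le mn\lambda$ and*
$$G_\pi(r)\subseteq\widehat G(\theta),\qquad|\widehat G(\theta)|\le|G_\pi(R)|.\tag{2}$$

**Proposition 6 (Pruning step).** *Under the same conditions, with probability tending to one:*

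1. *Under Assumption 3, pruning returns $\mathcal C^*$ from every compatible DAG with at most $r-2$ spurious edges. If $m=O(L)$, it also does so from every $G_\pi$ that has no edge longer than $r$.*
2. *If an $r$-wall is intact in $H$, then $H$ is incompatible. Every $H'$ reachable from $H$ either keeps the wall intact or has $D(H')\ge n\rho^{2r}/M-M$.*

Screening drops the weak edge that spans a wall. Without that edge, none of the stronger edges within the wall can be reversed, and deleting any of them costs too much fit.

## 5 Discussion

On long chains, and for the tuning covered here, backward pruning relaxes the accuracy required of screening by a factor asymptotic to $L$. No score can improve this factor, because the obstruction lies in the set of allowed moves. Every near-optimal screened DAG still contains all true adjacencies, by Proposition 5. A second step that may reorient edges freely is not subject to our lower bounds.

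The analysis has three limits.

- A $\pi$-solution describes the screening objective on the acyclic set. We do not analyze the augmented Lagrangian iterates used by ZCM, which leave that set and need not select a uniform ordering.
- Assumption 2 excludes the case in which both $\tau$ and $\sqrt\lambda$ are at most a power of $m$ times $\sqrt{\log n/n}$. Only Proposition 1 covers that case.
- When $L\log m$ is not $o(\log n)$, we prove exact recovery for $S$ but not for CLBIC.

## Appendix: Proofs

Norms are Euclidean or Frobenius. Let $\mathcal E$ be the event that every response pattern on at most four items has empirical frequency within $m^3/\sqrt n$ of its probability. There are $O(m^4)$ patterns, so Chebyshev's inequality gives $\mathbb P(\mathcal E)=1-O(m^{-2})$. We work on $\mathcal E$ with $n$ large.

### A.1 Likelihood bounds

Let $q(\theta)$ stack all bivariate cell probabilities, with true value $q^*$ and empirical value $\widehat q$. Put $d(\theta,\theta')=\|\alpha-\alpha'\|+\|\Phi-\Phi'\|$ and $d(\theta)=d(\theta,\theta^*)$.

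**Lemma A.1.** *Under Assumption 1, for all $\theta,\theta'\in\Theta$,*
$$d(\theta,\theta')/M\le\|q(\theta)-q(\theta')\|\le Md(\theta,\theta'),\tag{3}$$
$$nd(\theta)^2/M-M\le D(\theta)\le M\{1+nd(\theta)^2\}.\tag{4}$$

*Proof.* The standardized loadings $\bar a_j=a_j/(1+a_j^2)^{1/2}$ lie in a compact subset of $(0,1)$. The underlying responses of items $j$ and $l$, measuring nodes $k$ and $k'$, have correlation $c_{jl}=\bar a_j\bar a_l\Phi_{kk'}$. This is bounded away from $\pm1$. Each cell probability is therefore bounded below and has bounded derivatives, which gives the upper bound in (3).

For the lower bound, we recover the parameters by Lipschitz maps.

- The standardized thresholds are normal quantiles of the cumulative margins.
- A bivariate normal distribution function has derivative in the correlation equal to the density, which is bounded below here. This recovers $c_{jl}$.
- For the three items of a node, $\bar a_1^2=c_{12}c_{13}/c_{23}$, and similarly for the other two.
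- Finally, $\Phi_{kk'}=c_{jl}/(\bar a_j\bar a_l)$.

For (4), let $Q(\theta)=n\sum_{j<l}\operatorname{KL}(\widehat q_{jl}\,\|\,q_{jl}(\theta))$, so that $D=Q-\inf Q$. Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac n2\|\widehat q-q(\theta)\|^2\le Q(\theta)\le Cn\|\widehat q-q(\theta)\|^2 .$$
On $\mathcal E$ we have $n\|\widehat q-q^*\|^2\le M$, so $0\le\inf Q\le M$. Now apply (3) and the triangle inequality. ∎

The eigenvalues of $\Phi^*$ are at least $c_0=(1-\rho)/(1+\rho)$. Let $\mathcal U$ be the compact convex set of correlation matrices within $c_0/2$ of $\Phi^*$.

**Lemma A.2.** *Suppose Assumption 1 holds.*

(a) *For each ordering, $(B,\Omega)$ is an $M$-Lipschitz function of $\Phi\in\mathcal U$.*

(b) *Let $\theta$ have $\Phi\in\mathcal U$, and let the DAG $H$ contain every edge with $|\beta_{jk}|>t$. Then $H$ induces a correlation matrix within $Mt$ of $\Phi$.*

(c) *Let $H$ have topological ordering $\sigma$. If $H$ omits an edge of $G_\sigma(s)$, then $D(H)\ge n\rho^{2s}/M-M$. If $H\supseteq G_\sigma(s)$, then $D(H)\le M(1+n\rho^{2s})$. If $H$ is compatible, then $D(H)\le M$.*

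*Proof.* On $\mathcal U$, all principal submatrices have eigenvalues at least $c_0/2$. The regression formulas give (a). They also show that $B$ has bounded entries and that the residual variances lie in $[c_0/2,1]$.

For (b), set the entries of $B$ outside $H$ to zero. If $t$ is below a suitable negative power of $m$, this changes $\Phi^{-1}=(I-B)\Omega^{-1}(I-B)^\top$, and then its inverse, by at most $Mt$. Rescaling to unit diagonal preserves the support and a bound of this form. For larger $t$, use the identity matrix.

For the first claim of (c), any parameter supported on $H$ has $\|\Phi-\Phi^*\|\ge\rho^s/M$. This is immediate outside $\mathcal U$, and follows from (1) and (a) inside it. Now use (4). The other claims follow from (1), (b) and (4) with $\alpha=\alpha^*$. ∎

**Lemma A.3.** *Suppose Assumptions 1 and 2 hold.*

(a) *If $D(H)\le m^Kn\varepsilon^2$ for a fixed $K$, then $0\le\widehat d(H)\le M$.*

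(b) *Uniformly over fixed pairs $(H,e)$ with $H-e$ compatible,*
$$\mathbb P\bigl(\mathcal E\cap\{\operatorname{CLBIC}(H-e)\ge\operatorname{CLBIC}(H)\}\bigr)\le2n^{-1/5}.$$

*Proof.* (a) By (4), near-maximizers under $H$ have $d(\theta)$ smaller than any negative power of $m$. A maximizer therefore exists and is interior. The gradient vanishes there, so $\widehat d(H)$ is invariant under smooth reparametrization, including passage to an equivalent DAG.

Use the coordinates $\psi=(\alpha,\gamma)$, where $\gamma_{jk}=\beta_{jk}(\omega_j/\omega_k)^{1/2}$ on the edges of $H$. Then $\Phi$ is the correlation matrix of $\{(I-\gamma)(I-\gamma)^\top\}^{-1}$. Within distance $1/M$ of the fit, the derivatives of $\log q$ of order at most three are bounded by $M$. By (3) and Lemma A.2(a), $\psi$ is an $M$-Lipschitz function of $q$ there. Consequently
$$A(\psi):=-\sum_{\rm cells}q\,\nabla^2\log q=\sum_{\rm cells}\frac{\nabla q\,\nabla q^\top}{q}\succeq I/M .$$
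At the fit, $\|\widehat A-A\|\le M\|\widehat q-q\|$, which is smaller than any negative power of $m$. Thus $\widehat A\succeq I/M$, while $0\preceq\widehat J\preceq MI$. This proves (a).

(b) The true value $\psi^*$ has $\gamma_e=0$. By (4), the fits under $H$ and $H-e$ lie within $M/\sqrt n$ of it. Let $s_i$ be the individual pairwise scores at $\psi^*$, with average $\bar s$ and covariance $J$, and let $A=A(\psi^*)$.

Scores and Hessians depend on two items at a time, and products of scores on at most four. On $\mathcal E$, therefore, $\|\bar s\|\le M/\sqrt n$, and the sample matrices at either fit are within $M/\sqrt n$ of $A$ and $J$. For $\|h\|\le M/\sqrt n$, Taylor's theorem gives
$$\ell^{\rm pair}(\psi^*+h)-\ell^{\rm pair}(\psi^*)=n\bar s^\top h-\tfrac n2h^\top Ah+O(M/\sqrt n).$$

Let $\mathbf e$ be the coordinate vector of $\gamma_e$, and put $z=A^{-1}\mathbf e/(\mathbf e^\top A^{-1}\mathbf e)^{1/2}$. Delete that coordinate from $A$, invert, and pad with zeros. By block inversion the result is $A^{-1}-zz^\top$. With $Z_i=z^\top s_i$ and $v=\operatorname{Var}Z_i$, it follows that
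$$\operatorname{CLBIC}(H-e)-\operatorname{CLBIC}(H)=n\bar Z^2-v\log n+O(M\log n/\sqrt n).\tag{5}$$

The derivative of $\mathbb E_\psi Z_i$ in $\gamma_e$ at $\psi^*$ is $z^\top A\mathbf e=(\mathbf e^\top A^{-1}\mathbf e)^{-1/2}\ge1/M$. It also equals the covariance of $Z_i$ with the $\gamma_e$-score of the Gaussian density of $\eta_i$, and that score has variance at most $M$. The Cauchy–Schwarz inequality gives $v\ge1/M$.

Since $\mathbb EZ_i=0$, $|Z_i|\le M$ and $m=n^{o(1)}$, Bernstein's inequality yields
$$\mathbb P(n\bar Z^2\ge\tfrac v2\log n)\le2n^{-1/4+o(1)} .$$
Outside this event, (5) is negative. ∎

### A.2 Proof of Proposition 5

*Part 1.* Suppose first that $\tau\ge\sqrt\lambda$. By (4), an unrestricted maximizer of $\ell^{\rm pair}$ exists and has $d\le M/\sqrt n$. Represent it in the ordering $\pi$ and call it $\theta^\pi$, so that $D(\theta^\pi)=0$. By (1) and Lemma A.2(a), its coefficients outside $G_\pi(R)$ have size at most $\rho^R+M/\sqrt n$. For large $b$ this is $o(\tau/m^2)$. These coefficients are removed by truncation and contribute $o(1)$ to $F$.

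If $\tau<\sqrt\lambda$, choose $\theta^\pi$ supported on $G_\pi(R)$ by Lemma A.2(c). For large $b$ it has $D(\theta^\pi)\le M(1+n\rho^{2R})=o(n\lambda)$.

In both cases $F(\theta^\pi)\le|G_\pi(R)|+o(1)<2m$, so $\theta^\pi\in\Theta^\circ$. The natural ordering gives $\inf F\le m-1+o(1)$.

*Part 2.* On $\Theta^\circ$ we have $D\le2m^2n\varepsilon^2$, so $d(\theta)\le M\varepsilon$ by (4). Lemma A.2(a) gives
$$\|B-B^\pi\|\le M\varepsilon\qquad(\theta\in\Theta_\pi\cap\Theta^\circ).\tag{6}$$
Take $b$ so large that $(1-\rho^2)\rho^r>2M\varepsilon$ for the $M$ in (6). Then (1) shows that $G_\pi(r)\subseteq\widehat G(\theta)$. In particular $\inf F\ge m-1$. The deviance bound follows from Lemma A.2(b) with $t=\tau$, and (4).

*Part 3.* Each $\Theta_\sigma\cap\Theta^\circ$ is compact, because $\Phi\in\mathcal U$ on it and $F$ is continuous. Suppose that the sets for $\sigma$ and $\sigma'$ meet. Then $\|B^\sigma-B^{\sigma'}\|\le2M\varepsilon$ by (6), and our choice of $b$ forces $G_\sigma(r)=G_{\sigma'}(r)$.

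Grouping these sets by the value of $G_\sigma(r)$ therefore partitions $\Theta^\circ$ into finitely many disjoint compact sets. Hence $G_\sigma(r)$ is constant on connected components, and part 2 gives the inclusion in (2). A $\pi$-solution also satisfies
$$|\widehat G(\theta)|\le F(\theta)\le F(\theta^\pi)\le|G_\pi(R)|+o(1).$$
This gives the rest of (2) and the bound on $\Delta$.

By compactness, $F$ attains its minimum over $\Theta_\pi$. It also attains its minimum over the component of $\Theta^\circ$ containing that point. Both minimizers are $\pi$-solutions.

The second minimizer has $\Delta<m^2n\lambda$. Near it, $\Theta$ is the union of those sets $\Theta_\sigma$ that contain it, and each is locally Euclidean in the coordinates $(\alpha,\Phi)$. So it has a connected neighborhood in $\Theta$ contained in $\Theta^\circ$, and hence in its component. It is therefore a local maximizer of $\ell^{\rm pen}$. ∎

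### A.3 Proof of Proposition 6

*Part 1.* Let $H$ be a compatible DAG reachable from the start, with topological ordering $\sigma$. Then $G_\sigma\subseteq H$ has no edge longer than $r$. For the first kind of start this follows from (F3), since such an edge would require at least $r$ spurious edges. For the second kind it holds because moves never add adjacencies.

If $H-e$ is incompatible, then $e\in G_\sigma(r)$ by (F1). For large $b$, Lemma A.2(c) gives $D(H-e)\ge n\varepsilon^2$. On the other hand $D(H)\le M$ and $\widehat d(H)\log n\le M\log n$, and both are $o(n\varepsilon^2)$. Both scores reject this deletion.

If $H-e$ is compatible, then $D(H-e)\le M$, so the deletion lowers $S$.

For CLBIC we use a union bound. Consider compatible DAGs with at most $k$ spurious edges, where $k=O(L)$ for both kinds of start. There are at most $m^{2k}$ choices for these directed edges. Each configuration $j-1\to j\leftarrow j+1$ forces a spurious edge by (F1), so the true adjacencies change direction at most $2k+1$ times. This leaves at most $m^{4k+4}=n^{o(1)}$ pairs $(H,e)$. By Lemma A.3(b), with probability tending to one every compatible deletion among them lowers CLBIC.

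The search thus stays compatible and continues while a compatible deletion exists. By Chickering's theorem, one exists until $\mathcal C^*$ is reached. At $\mathcal C^*$ every deletion is incompatible, and the search stops.

*Part 2.* Let the wall $xy$ be intact in $H$, and let $\sigma$ be any topological ordering of $H$. By the descent property in (F3), both $xy$ and all edges meeting its interior are edges of $G_\sigma$. Since $xy$ is absent, $H$ is incompatible.

No edge $a\to w$ meeting the interior is covered. Indeed, $w$ is interior and has exactly two parents, $a$ and $a'$. If the edge were covered, $a'$ would be the only parent of $a$. Interior nodes have two parents, so $a$ would be an endpoint. But $a'$ is then either the other endpoint or an interior node, and neither is a parent of $a$.

Covered reversals therefore keep the wall intact, so it is intact throughout the MEC. Deleting an edge that does not meet the interior also keeps it intact. Deleting one that does removes an edge of $G_\sigma(r)$, for a topological ordering $\sigma$ of the current DAG. By Lemma A.2(c) the deviance is then at least $n\rho^{2r}/M-M$, and later moves cannot lower it. ∎

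### A.4 Proofs of Proposition 1 and Theorem 2

The open fan of Example 1 is $G_\pi(m-2)$. By Lemma A.2(c), it supports a parameter with $D(\theta)\le M(1+n\rho^{2m})$. This parameter has fewer than $2m$ nonzero coefficients, and its screened DAG is incompatible for every $\tau$. Since $\Delta\le n\lambda F$, Proposition 1 follows. We turn to Theorem 2.

*Part 1.* Suppose $F(\theta)<m$, and let $\theta\in\Theta_\sigma$. Then $\theta\in\Theta^\circ$, and $\widehat G(\theta)\supseteq G_\sigma(r)$ has only $m-1$ edges. So $G_\sigma$ has no edge of length two, and $\widehat G(\theta)$ is the true path with no collider. It belongs to $\mathcal C^*$.

Conversely, take $\pi=(1,3,2,4,\ldots,m)$. The point $\theta^\pi$ has $F\le m+o(1)$, and its screened DAG has a spurious edge. Since $\inf F=m-1+o(1)$, part 1 follows.

*Part 2.* Here $\rho^m/\varepsilon\ge\rho^{-\delta L}$, which exceeds every power of $m$. The upper bound follows from Proposition 1.

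If $\theta\in\Theta_\sigma$ and $\widehat G(\theta)$ is incompatible, some edge of $G_\sigma$ has coefficient of size below $\tau$. By (1) and Lemma A.2(a), $d(\theta)\ge\rho^m/M$. Then (4) gives $\Delta(\theta)\ge D(\theta)-mn\lambda\ge n\rho^{2m}/M$.

*Part 3.* For the upper bound, note that $m\ge R+2$ and take
$$\pi=(1,R+2,R+1,\ldots,2,R+3,\ldots,m).$$
The graph $G_\pi(R)$ omits the edge $1\to R+2$ and has $R-1$ spurious edges. Hence $\widehat G(\theta^\pi)$ is incompatible, and $\Delta(\theta^\pi)\le n\lambda R$.

For the lower bound, it suffices to consider $\theta\in\Theta_\sigma\cap\Theta^\circ$ with $\widehat G(\theta)$ incompatible. This DAG contains $G_\sigma(r)$ but not $G_\sigma$, so $G_\sigma$ has an $r$-wall. By (F3), the wall encloses at least $r-1$ spurious edges of length at most $r$. Thus $F(\theta)\ge(m-1)+(r-1)$, and $\Delta(\theta)\ge n\lambda(r-2)$.

*Part 4.* By part 3, $\widehat G(\theta)$ is compatible. It has at most $(1-\delta)L+o(1)\le r-2$ spurious edges. Apply Proposition 6(1). ∎

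### A.5 Proof of Theorem 3

Two nodes at distance $d$ are adjacent in $G_\pi$ when they are the two earliest of $d+1$ nodes. This has probability $2/\{d(d+1)\}$. Hence $W=|G_\pi(R)|-|G_\pi(r)|$ satisfies
$$\mathbb EW\le m\sum_{d=r+1}^R\frac2{d(d+1)}=O\!\left(\frac{m\log m}{L^2}\right).\tag{7}$$
This tends to zero when $m=O(L)$. If $W=0$, then (2) gives $\widehat G(\theta)=G_\pi(r)$, which is compatible exactly when $G_\pi$ has no edge longer than $r$. In view of Proposition 6(1), it remains to find the probability of this event.

Reveal the nodes in the order $\pi$. Call a node a *record* if it lies outside the interval spanned by its predecessors, and count the first node as a record. Records that are consecutive along the chain are adjacent in $G_\pi$. No record is interior to an edge. The greatest edge length is therefore the largest gap between consecutive records.

Given that the first node is $i$, the records on its two sides are independent. If $j$ nodes lie beyond the current record on one side, the next record on that side is uniform among them. The probability $p_j$ that all remaining gaps on that side are at most $r$ satisfies
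$$p_0=1,\qquad p_j=\frac1j\sum_{d=1}^{\min(j,r)}p_{j-d}.$$

The same recursion defines the probability that a uniform permutation of $j$ letters has no cycle longer than $r$. By Goncharov's (1944) theorem, that probability tends to $g(s)$ when $r\to\infty$ and $j/r\to s$. Since $m/r\to u$, bounded convergence gives
$$\frac1m\sum_{i=1}^mp_{i-1}\,p_{m-i}\longrightarrow\int_0^1g(ut)\,g(u(1-t))\,dt .\qquad∎$$

### A.6 Proof of Theorem 4

*Counting edges inside walls.* Let $X$ be the sum of $d-2$ over the $r$-walls of $G_\pi$, where $d$ is the length of the wall. Given that a pair at distance $d$ is an edge, its earliest interior node is uniform over $d-1$ positions. For $r<d\le2r$, exactly $2r-d+1$ of these make it a wall. Since $r\to\infty$ and $r=o(m)$,
$$\mathbb EX=\sum_{d=r+1}^{2r}(m-d)\,\frac{2}{d(d+1)}\,\frac{2r-d+1}{d-1}\,(d-2)\sim2m\int_1^2\frac{2-s}{s^2}\,ds=c_*m .$$

Generate $\pi$ from independent uniform labels, grouped into $\lceil m/r\rceil$ blocks of at most $r$ consecutive nodes. Whether $xy$ is an edge, or a wall, depends only on the labels in $[x,y]$.

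The walls meeting one block span disjoint intervals of total length at most $5r$. Changing that block thus changes $X$ by at most $5r$. For each length in $(r,R]$, at most three edges meet the block, so $W$ changes by $O(\log m)$.

By (7), $r\,\mathbb EW=o(m)$. The bounded differences inequality (McDiarmid, 1989) now shows that
$$|X-c_*m|\le\delta m/2\quad\text{and}\quad4rW\le\delta m/2\tag{8}$$
fail with probabilities at most $2e^{-cm/L}$ and $e^{-cm/(L\log^2m)}$, respectively. The second failure probability also tends to zero by Markov's inequality. We use (8) for two values of $b$ chosen below, and call $\pi$ exceptional if it fails for either.

*Part 1 and the lower bound in part 2.* Given $K$, choose $b$ so large that the deviance bound in Proposition 6(2) exceeds $m^Kn\varepsilon^2$.

By (2), $\widehat G(\theta)$ consists of $G_\pi(r)$ and at most $W$ further edges, and it has at most $m-2$ spurious edges. Every $r$-wall is intact in $G_\pi(r)$. Each further edge spoils at most two walls, each of length at most $2r$. The intact walls of $\widehat G(\theta)$ therefore enclose at least
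$$X-4rW\ge(c_*-\delta)m>0$$
spurious edges. By Proposition 6(2), $\widehat G(\theta)$ is incompatible, and all these edges remain in every reachable $H$ with $D(H)\le m^Kn\varepsilon^2$.

*The upper bound in part 2.* Now use a value of $b$ that is large enough for Proposition 5 and does not depend on $K$. Delete edges from $\widehat G(\theta)$ to obtain $G_\pi(r)$. Removing the interiors of the $r$-walls divides the remaining nodes into segments of consecutive nodes.

No edge of $G_\pi(r)$ enters a segment from outside. It cannot come from a wall's interior, by (F2), and an edge from another segment would be longer than $r$. Also, no edge of $G_\pi$ within a segment is longer than $r$, since its interval would contain a wall.

On each segment, the graph is thus compatible with the corresponding subchain. Chickering's theorem reduces it to a path directed from left to right. The reversals used are also covered in the whole graph, because all parents of a segment's nodes lie in that segment.

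The resulting DAG $H$ has exactly $X\le(c_*+\delta)m$ spurious edges. It equals $G_\sigma(r)$, where $\sigma$ lists the segment nodes from left to right and then the wall interiors in the order $\pi$. By Lemma A.2(c), $D(H)\le M(1+n\rho^{2r})\le m^Kn\varepsilon^2$ for sufficiently large $K$.

*Part 3.* By Proposition 5(2) and Lemma A.3(a), either score is at most $Mn\varepsilon^2$ at $\widehat G(\theta)$. The search lowers the score, and the penalties are nonnegative. Its output therefore has deviance at most $m^Kn\varepsilon^2$ for sufficiently large $K$, and part 2 applies. ∎

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 507–554.

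Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023). Optimizing NOTEARS objectives via topological swaps. *Proceedings of the 40th International Conference on Machine Learning*.

Devroye, L. (1991). Limit laws for local counters in random binary search trees. *Random Structures & Algorithms*, 2, 303–315.

Goncharov, V. L. (1944). Some facts from combinatorics. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 8, 3–48.

Kočka, T., Bouckaert, R. R. and Studený, M. (2001). On characterizing inclusion of Bayesian networks. *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.2282.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Nandy, P., Hauser, A. and Maathuis, M. H. (2018). High-dimensional consistency in score-based and hybrid structure learning. *The Annals of Statistics*, 46, 3151–3183.

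Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics*, 41, 436–463.

van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *The Annals of Statistics*, 41, 536–567.

Zhang, S., Chen, Y. and Moustaki, I. (2026). DAG-CLIP: A DAG learning framework in the presence of latent variables. arXiv:2610.06086.

Zhou, Q. and Chang, H. (2021). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. arXiv:2101.04084.
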